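# Spurious local solutions from fixing the signs of the Cholesky factor in Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum likelihood tomography, a density matrix of order $d$ is often written as $T^\dagger T/\mathrm{tr}(T^\dagger T)$ with $T$ triangular. Each full-rank state has $2^d$ normalized factors, which differ by signs, and it is known that local minimizers with nonzero diagonal are global. We ask whether this redundancy can be safely removed by the bounds $T_{kk}\ge 0$, and we show that it cannot. Consider an informationally complete measurement with a least squares, Gaussian or multinomial objective that is finite at some state with $\rho_{11}=0$. Then the bounds create a non-global local minimizer for almost every data set. For the Hilbert–Schmidt objective and almost every full-rank target, they create at least $d-1$ distinct spurious values. For this objective in large dimension, we also find open sets of targets for which the projected gradient flow fails from the maximally mixed state. On other open sets it fails from a random point with probability arbitrarily close to one, while the flow without bounds attains an arbitrarily smaller error.

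## I. Introduction

Quantum State Tomography (QST) estimates a density matrix from measurements on many copies of a system. The estimate has to be positive semidefinite with unit trace, so maximum likelihood estimation (MLE) is a constrained convex problem. A common way to remove the constraints is to optimize over a triangular factor $T$ with real diagonal entries $t_1,\dots,t_d$ [1, 2].

Gonçalves, Gomes-Ruggiero, Lavor, Jiménez Farías and Souto Ribeiro [3] explained why the resulting function has many local minimizers. The signs of $t_1,\dots,t_d$ split the normalized parameters into $2^d$ open chambers. Each is homeomorphic to the interior of the state space, so every local minimizer inside a chamber is global. They remark that one chamber is enough, at the price of a harder optimization problem, and their Example 3 tests this with a multistart procedure for one qubit.

Here we ask what that price is. A method that enforces the signs by bounds works on the closed chamber $t_k\ge0$, and the theorem of [3] says nothing about the walls $t_k=0$.

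Later work has concentrated on factors without sign constraints. For an unrestricted square factor, local minimizers of a convex objective remain global [4, 5], and so do second-order critical points [6, 7]. Triangular factors with free signs are studied in [8], and spurious fixed points of the $R\rho R$ iteration in [9]. Levin, Kileel and Boumal [7] prove that a parameterization which is not open creates a spurious local minimizer for *some* smooth cost. This does not tell us what happens for a given likelihood and typical data. Bounds on the diagonal of a Cholesky factor are used in mixed model software [10], where practitioners know that a fit can stop at an incorrect singular solution. We know of no theorem on how often this occurs.

We obtain two kinds of results. First, for generic data, the $k$-th wall contains a spurious local minimizer whenever some state with singular leading $k\times k$ block fits better than every state of rank less than $k$. This condition holds for $k=1$ unless the objective is infinite on that wall. It holds for all $k<d$ when the objective is the squared Hilbert–Schmidt distance to a full-rank target. Second, for that objective in large dimension, we show that both the maximally mixed and the random initialization used in [3] can fail for the projected gradient flow. These failures persist under all sufficiently small changes of the data.

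Sections II and III fix the objectives and the constrained problem. Section IV studies the walls. Section V contains the main results, Section VI gives examples with one and two qubits, and Section VII concludes.

## II. Least Squares and MLE

Let $\mathcal S$ be the set of density matrices of order $d\ge2$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. The measurement consists of nonzero operators $O_1,\dots,O_M\succeq0$ that span the Hermitian matrices. Put $p_\mu(\rho)=\mathrm{tr}(O_\mu\rho)$. Given frequencies $f_\mu>0$, we minimize

$$F(\rho)=\sum_\mu h(p_\mu(\rho),f_\mu),\qquad h(p,f)=\frac{(p-f)^2}{2},\quad \frac{(p-f)^2}{2p}\quad\text{or}\quad p-f\log p. \tag{1}$$

These are least squares, the Gaussian objective of [1, 3], and the Poisson objective. For a POVM, the last one is the multinomial objective up to a constant. The last two equal $+\infty$ at $p=0$.

In all three cases $F$ is finite on the interior of $\mathcal S$, and it is strictly convex and analytic where finite. It is continuous in $(\rho,f)$ as a function with values in $(-\infty,+\infty]$. We write

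$$G=\nabla F(\rho)-\mathrm{tr}(\rho\nabla F(\rho))\,I=\sum_\mu \partial_ph(p_\mu,f_\mu)\,(O_\mu-p_\mu I). \tag{2}$$

The data range over the positive vectors of a fixed affine space $\mathcal A\subset\mathbb R^M$ containing $p(\mathcal S)$. This allows the frequencies to be unnormalized, normalized, or exactly consistent with a Hermitian matrix of unit trace. *Generic* means outside a closed subset of measure zero in $\mathcal A$.

An important special case is the Hilbert–Schmidt objective

$$F(\rho)=\tfrac14\|\rho-\sigma\|^2. \tag{3}$$

It is least squares for the operators $(I\pm\Gamma_\nu)/2$, where $\{\Gamma_\nu\}$ is an orthonormal basis of traceless Hermitian matrices, with data $f=p(\sigma)$.

## III. Parameterized Density Matrix with Fixed Signs

Let $T=T(t)$ be upper triangular with real diagonal $t_1,\dots,t_d$. The other coordinates of $t\in\mathbb R^{d^2}$ are the real and imaginary parts of the entries above the diagonal. Set

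$$\rho(T)=\frac{T^\dagger T}{\mathrm{tr}(T^\dagger T)},\qquad \phi(T)=F(\rho(T)).$$

For $\|T\|=1$, the derivative with respect to $t_k$, $k\le d$, is

$$\partial_k\phi(T)=2\,\mathrm{Re}\,(TG)_{kk}. \tag{4}$$

Changing the sign of a row of $T$ does not change $\rho(T)$. Hence $\min F$ is also the minimum of $\phi$ on the closed chamber

$$\mathcal C=\{T:\ \|T\|=1,\ t_1,\dots,t_d\ge0\}.$$

We call $\mathcal C\cap\{t_k=0\}$ the *$k$-th wall*.

Our model of a descent method is the projected gradient flow

$$\dot T=\Pi(-2TG), \tag{5}$$

with time denoted by $s$. The map $\Pi$ first deletes the part below the diagonal and the imaginary part of the diagonal. If $t_k=0$, it then replaces a negative velocity of $t_k$ by zero. Omitting this second operation gives the *unconstrained flow*.

Both flows have unique absolutely continuous solutions, which depend continuously on the data and the initial point over bounded time intervals [11]. They preserve $\|T\|$ and satisfy $\dot\phi=-\|\dot T\|^2$.

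## IV. The mapping $\rho(t)$ and the walls of the chamber

Let $\rho_{[k]}$ be the leading $k\times k$ block of $\rho$, and identify $\mathbb C^k$ with the span of $e_1,\dots,e_k$. Define

$$\Sigma_k=\{\rho\in\mathcal S:\det\rho_{[k]}=0\},\qquad V_k=\min_{\Sigma_k}F,\qquad L_k=\min_{\operatorname{rank}\rho<k}F,$$

with $L_1=+\infty$. A state belongs to $\Sigma_k$ exactly when its kernel contains a nonzero vector of $\mathbb C^k$. Thus $V_1\ge\dots\ge V_d$ and $V_k\le L_k$.

We begin by showing that the $V_k$ are the heights of the barriers between the chambers of the unconstrained problem.

**Proposition IV.1.** *The image of the $k$-th wall is $\Sigma_k$. For real $c>\min F$, the set $\Omega=\{T:\|T\|=1,\ \phi(T)<c\}$ has exactly $2^m$ connected components, where $m=\#\{k:V_k\ge c\}$.*

*Proof.* We have $\det\rho_{[k]}=(t_1\cdots t_k)^2$, so the wall maps into $\Sigma_k$. Conversely, a triangular factor of a state in $\Sigma_k$ has a singular leading $k\times k$ block. A unitary mixing of the first $k$ rows makes the last row of this block vanish. A QR factorization of the first $k-1$ rows then restores the triangular form.

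By [3, Proposition IV.2], $\rho$ maps each open chamber homeomorphically onto $\mathrm{int}(\mathcal S)$. The set $\{F<c\}\cap\mathrm{int}(\mathcal S)$ is nonempty and convex, and $\Omega$ is open in the sphere. Hence $\Omega$ meets each closed chamber in a nonempty connected set. If $V_k\ge c$, then $t_k$ never vanishes on $\Omega$. If $V_k<c$, any two closed chambers differing only in the $k$-th sign share a point of $\Omega$. ∎

**Definition IV.2.** A point $T$ of the $k$-th wall is a *trap* if $\rho(T)$ is a local minimizer of $F$ on $\Sigma_k$, with finite value, and $\partial_k\phi(T)>0$.

**Proposition IV.3.** *A trap is a local, non-global minimizer of $\phi$ on $\mathcal C$. Every solution of (5) that starts sufficiently near it stays near it.*

*Proof.* Let $T$ be a trap and let $T'\in\mathcal C$ be close to $T$. Since $\partial_k\phi>0$ nearby, lowering $t'_k$ to zero does not increase $\phi$. It produces a state of $\Sigma_k$ close to $\rho(T)$, so $\phi(T')\ge\phi(T)$. A global minimizer on $\mathcal C$ would also minimize the unconstrained function, and would have $\partial_k\phi=0$.

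The Łojasiewicz inequality for an analytic function restricted to a closed polyhedral cone [12, Theorem 3.1] gives $c>0$ and $0<\theta<1$ such that the speed of (5) is at least $c(\phi-\phi(T))^\theta$ near $T$. While a solution starting at $T'$ remains in this neighborhood, its length is therefore at most
$$\frac{(\phi(T')-\phi(T))^{1-\theta}}{c(1-\theta)}.$$
For $T'$ close to $T$, this is too short to leave the neighborhood. ∎

A state of $\Sigma_k$ may have a continuum of triangular factors. The next proposition selects one that is a trap.

**Proposition IV.4.** *Let $\rho$ minimize $F$ on $\Sigma_k$, with $V_k<\infty$, and let $x\in\mathbb C^k\cap\ker\rho$ be a unit vector. Then*
$$G\rho=xu^\dagger\quad\text{for some }u\perp\mathbb C^k. \tag{6}$$
*If $u\neq0$, then $x$ spans $\mathbb C^k\cap\ker\rho$. If also $x_k\ne0$, then $\rho=\rho(T)$ for a trap $T$ on the $k$-th wall.*

*Proof.* For any matrix $H$ with $Hx\in\mathbb C^k$ and small real $\alpha$, the normalization of
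$$(I+\alpha H^\dagger)^{-1}\rho\,(I+\alpha H)^{-1}$$
belongs to $\Sigma_k$. Differentiating at $\alpha=0$, for $H$ and for $iH$, gives $\mathrm{tr}(G\rho H)=0$. The choices $H=yz^\dagger$ with $z\perp x$, and $H=yx^\dagger$ with $y\in\mathbb C^k$, yield (6). If $u\neq0$, every admissible $x$ spans the range of $G\rho$, which proves the second claim.

Suppose also that $x_k\ne0$. Then $\rho_{[k-1]}$ is invertible, so a factor $T\in\mathcal C$ has $t_1,\dots,t_{k-1}>0=t_k$. From $T^\dagger TG=ux^\dagger$ we obtain
$$TG=yx^\dagger,\qquad T^\dagger y=u.$$
Since $u\perp\mathbb C^k$, the first $k-1$ entries of the nonzero vector $y$ vanish.

Rows $k,\dots,d$ of $T$ vanish in the first $k$ columns. Mix these rows by a unitary matrix that sends $y$ to $\|y\|(x_k/|x_k|)e_k$. Then triangularize rows $k+1,\dots,d$ by a QR factorization. The new factor lies on the $k$-th wall, and (4) gives $\partial_k\phi=2\|y\|\,|x_k|>0$. ∎

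The two ways in which this construction can fail are exceptional.

**Proposition IV.5.** *For generic data, no state with $F(\rho)<\infty$ satisfies either of the following conditions.*

*(a) $G\rho=0$ and $\det\rho_{[r]}=0$, where $r=\operatorname{rank}\rho$.*

*(b) For some $k\ge2$, equation (6) holds with $u\ne0$, and $\mathbb C^k\cap\ker\rho=\mathbb Cx\subset\mathbb C^{k-1}$.*

*Proof.* Since $\partial_ph$ is rational, all sets below are semialgebraic, and we may count real dimensions along fibers [13]. We first count the pairs $(\rho,G)$, with $G$ Hermitian, that satisfy each condition.

States of rank $r$ have dimension $2dr-r^2-1$, and the matrices $G$ that annihilate a given one have dimension $(d-r)^2$. The sum is $d^2-1$. In (a), the range of $\rho$ lies in a proper complex subvariety of the Grassmannian. This leaves at most $d^2-3$ dimensions.

In (b), the line $\mathbb Cx$ contributes $2(k-2)$ dimensions. The compression of $G$ to $x^\perp$ annihilates $\rho$, so this compression and $\rho$ together contribute at most $(d-1)^2-1$. The number $x^\dagger Gx$ contributes one. The component of $Gx$ in $x^\perp$ is orthogonal to the $(k-1)$-dimensional space $\rho\,\mathbb C^k$, because $u=\rho Gx\perp\mathbb C^k$. It contributes $2(d-k)$. The total is again $d^2-3$.

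Now fix $\rho$ and vary $f$ in the direction $p(\Delta)$, where $\Delta\ne0$ is Hermitian and traceless. By (2), the resulting variation $\dot G$ satisfies
$$\mathrm{tr}(\dot G\Delta)=\sum_\mu\partial_f\partial_ph(p_\mu,f_\mu)\,p_\mu(\Delta)^2<0.$$
Thus $f\mapsto G$ has rank at least $d^2-1$ everywhere, and its fibers have dimension at most $\dim\mathcal A-(d^2-1)$. The exceptional set of data, and hence its closure, has dimension at most $\dim\mathcal A-2$. ∎

Finally, we need a bound on the length of trajectories. The argument is that of D'Acunto and Kurdyka [14], adapted to the walls.

**Proposition IV.6.** *For the objective (3), the length of every solution of (5) is bounded by a constant depending only on $d$. In particular, every solution converges.*

*Proof.* The speed $\|\Pi(-2TG)\|$ is lower semicontinuous and semialgebraic. Let $m(c)$ be its minimum on $\mathcal C\cap\{\phi=c\}$. By semialgebraic choice and cell decomposition [13], we can choose a minimizer $\gamma(c)$ that is semialgebraic in $(\sigma,c)$. Its coordinates are then $C^1$ and monotone on the intervals of a partition whose size depends only on $d$. They are bounded, so $\int\|\gamma'\|\,dc$ is uniformly bounded.

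Where $\gamma$ is differentiable, each vanishing diagonal entry has zero derivative. Hence $1=\langle\nabla\phi,\gamma'\rangle\le m(c)\|\gamma'\|$. Since $\dot\phi=-\|\dot T\|^2$, a trajectory has length at most $\int dc/m(c)\le\int\|\gamma'\|\,dc$. ∎

## V. Main Results

### A. Generic data

**Theorem V.1.** *For any objective (1) and generic data, every wall with $V_k<L_k$ contains a trap of value $V_k$. These values are distinct.*

*Proof.* If $V_k<L_k$, every minimizer $\rho$ on $\Sigma_k$ has rank $r\ge k$, so $\det\rho_{[r]}=0$. In (6), Proposition IV.5(a) gives $u\ne0$, and then (b) gives $x_k\ne0$. Proposition IV.4 provides the trap. Moreover, $\rho\notin\Sigma_{k-1}$, so $V_k<V_{k-1}$ when $k\ge2$. ∎

By Proposition IV.1, these spurious values are barrier heights of the unconstrained problem.

**Corollary V.2.**

*(i) If $F$ is least squares, or if no $O_\mu$ is a multiple of $e_1e_1^\dagger$, then the first wall contains a trap for generic data.*

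*(ii) For the objective (3) and a generic positive definite state $\sigma$, each of the walls $1,\dots,d-1$ contains a trap, and their $d-1$ values are distinct.*

*(iii) For $d\ge3$, every measurement and every objective (1), there is a nonempty open set of data with traps on all the walls $2,\dots,d-1$.*

*Proof.* (i) The objective is finite at $(I-e_1e_1^\dagger)/(d-1)$, so $V_1<\infty=L_1$.

(ii) For a unit vector $x$, put $Q=I-xx^\dagger$. Among states with $\rho x=0$, the minimizer of (3) and its value are
$$\rho_x=Q\sigma Q+\frac{x^\dagger\sigma x}{d-1}\,Q,\qquad 4F(\rho_x)=2\|\sigma x\|^2-\frac{d-2}{d-1}(x^\dagger\sigma x)^2. \tag{7}$$
Every $\rho_x$ has rank $d-1$, so $V_k<L_k$ for $k<d$.

(iii) Choose a unit $x\in\mathbb C^2$ such that no $O_\mu$ is a multiple of $xx^\dagger$, and let $\rho_0=(I-xx^\dagger)/(d-1)$. For $f=p(\rho_0)$, this state is the unique global minimizer. Hence $V_k\le F(\rho_0)<L_k$ for $2\le k<d$. By compactness these inequalities persist for nearby data, and Theorem V.1 applies. ∎

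### B. Starting from the maximally mixed state

For the rest of this section the objective is (3). Our targets are close to
$$\sigma=\varepsilon\tau+\frac{1-\varepsilon\,\mathrm{tr}\,\tau}{d}\,I, \tag{8}$$
where $\varepsilon>0$ is small and $\tau$ is a fixed positive definite matrix, extended by zeros to order $d$. With $X=T/\sqrt\varepsilon$ and a rescaling of time, (5) becomes
$$\dot X=\Pi\big(X(\tau+\ell I-X^\dagger X)\big),\qquad \ell=\varepsilon^{-1}\mathrm{tr}\big(\rho(\rho-\varepsilon\tau)\big). \tag{9}$$
The quantity $\|\rho-\varepsilon\tau\|^2$ differs from $4F$ by a constant, so it does not increase. If $\|\rho(0)\|\le\varepsilon\|\tau\|$, it follows that at all times
$$|\ell|\le6\varepsilon\|\tau\|^2. \tag{10}$$

For large $d$ the initial entries of $X$ are small, and the components of $\tau$ are learned one after another. This effect is familiar from matrix factorization with small initialization [15]. We use it to control signs.

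**Theorem V.3.** *For the objective (3) and every sufficiently large $d$, there is a nonempty open set of positive definite states $\sigma$ for which the solution of (5) starting at $I/\sqrt d$ converges to a trap.*

*Proof.* Take
$$\tau=\begin{pmatrix}1&\sqrt\kappa\,y^{T}\\ \sqrt\kappa\,y&\kappa(S+yy^{T})\end{pmatrix},\qquad y=\begin{pmatrix}1\\2\end{pmatrix},\qquad S=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
Fix $\kappa>0$ small, then $\varepsilon$ so that $|\ell|\le\kappa^2$, and then take $d$ large. Constants in $O(\cdot)$ are absolute. The off-diagonal entries of $S+yy^T$ and $S$ have opposite signs. We will see that the second row of $X$ first follows one of these matrices and then the other.

By uniqueness, the solution is real and has the form
$$X=\begin{pmatrix}a&w^T\\0&C\end{pmatrix}\oplus\xi I,\qquad C=\begin{pmatrix}b&c\\0&g\end{pmatrix}.$$
Equation (9) gives
$$\dot C=\Pi\big(C(H+\ell I-C^TC)\big),\qquad H=\kappa(S+yy^T)-ww^T.$$
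Thus $\frac{d}{ds}\|C\|^2\le O(\kappa)\|C\|^2-\|C\|^4$, and $\|C\|^2=O(\kappa)$ at all times.

Write $w=a\sqrt\kappa\,\omega$. While $0<a\le2$ and $\|\omega\|\le3$, the first row satisfies
$$\dot a/a=1-a^2+O(\kappa),\qquad \dot\omega=y-\omega+O(\kappa).$$
Since $\omega(0)=0$, these bounds persist. The first time $s_1$ with $a^2=\kappa$ is of order $\log d$. From a time $s_2=s_1+O(\log(1/\kappa))$ onward, $a^2=1+O(\kappa)$. Therefore
$$H=\begin{cases}\kappa(S+yy^T)+O(\kappa^2),&s\le s_1,\\ O(\kappa),&s_1\le s\le s_2,\\ \kappa S+O(\kappa^2),&s\ge s_2.\end{cases}$$
Also $\dot g/g=H_{22}+\ell-c^2-g^2$. For large $d$ this gives $g^2\le\kappa^2$ up to time $s_2$, and $g^2\le2\kappa+O(\kappa^2)$ afterwards.

Since $H_{12}>0$ up to time $s_1$, both $b$ and $c$ are positive on $(0,s_1]$. Off the wall, their ratio $u=b/c$ satisfies
$$\dot u=H_{12}(1-u^2)+u(H_{11}-H_{22}+g^2).$$
Up to time $s_1$ the right side is $\kappa(1-3u-u^2)+O(\kappa^2)(1+u^2)$, so $u(s_1)<1/3$ for large $d$. On $[s_1,s_2]$ the ratio changes by $O(\kappa\log(1/\kappa))$, so $u(s_2)<0.35$. After that,
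$$\dot u\le\kappa\big(u^2+2u-1+O(\kappa)\big)\le-\kappa/10$$
until $u$ reaches zero. The entry $c$ remains positive, because $\dot c/c$ is bounded after time $s_1$.

Once $b=0$, its unprojected velocity is $cH_{12}<0$, so it stays zero. Then $c$ and $g$ have the same logarithmic derivative, and $c^2+g^2$ tends to $2\kappa+O(\kappa^2)$. The limit of $\xi$ is positive because $\|X\|^2=1/\varepsilon$. Hence the limit $T_\infty$ has $t_2=0$, all other diagonal entries positive, and $\partial_2\phi>0$.

It remains to show that $T_\infty$ is a trap and that the conclusion is stable. Near $\rho(T_\infty)$, the set $\Sigma_2$ is a manifold. Its states are $v^\dagger v+(0_2\oplus P)$, where $v$ is the first row of $T$ and $P\succ0$. By Cholesky factorization of $P$, the map from the wall to $\Sigma_2$ is a submersion at $T_\infty$. Thus $\rho(T_\infty)$ is a critical point of $F$ on $\Sigma_2$. It equals $\rho_x$ in (7), where $x\in\mathbb C^2$ is its kernel vector and $x=e_2+O(\sqrt\kappa)$.

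For small $\kappa$ and large $d$, the function $4F(\rho_x)/\varepsilon^2$ is $C^2$-close to $2|x_1|^2-|x_1|^4$ on the projective line. Its Hessian is therefore positive definite near $e_2$. Since $F$ is strongly convex on each face $\{\rho x=0\}$, the state $\rho(T_\infty)$ is a nondegenerate local minimizer on $\Sigma_2$.

For nearby targets this minimizer persists, with some value $V$. By the submersion property, $\|\dot T\|^2\ge c_0(\phi-V)\ge0$ on the wall near $T_\infty$, with $c_0>0$ uniform in the target. A trajectory passing close enough to $T_\infty$ reaches the wall in a short time, since $\partial_2\phi>0$. Its remaining length is at most $2\sqrt{(\phi-V)/c_0}$, so it converges to a trap. Continuous dependence on the target completes the proof. ∎

### C. Starting from a random point

We now draw the initial coordinates independently, uniformly in $[0,1]$ on the diagonal and in $[-1,1]$ elsewhere. This is the multistart distribution suggested by Example 3 of [3]. Normalizing the initial point only rescales time.

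**Theorem V.4.** *Let $r\ge1$ be an integer and let $0<\eta<1$. There is $\varepsilon>0$ such that, for every sufficiently large $d$, the following hold for the objective (3) and every $\sigma$ in a nonempty open set of positive definite states.*

*(a) With probability at least $1-(3/4)^r-\eta$, the solution of (5) ends on a wall, and $\|\rho-\sigma\|\ge\varepsilon$ at all times.*

*(b) With probability at least $(3/4)^r-\eta$, it eventually satisfies $\|\rho-\sigma\|<\eta\varepsilon$.*

*(c) With probability at least $1-\eta$, the unconstrained flow from the same point eventually satisfies $\|\rho-\sigma\|<\eta\varepsilon$.*

*Proof.* In (8), take $\tau=\tau_1\oplus\dots\oplus\tau_r$ with
$$\tau_j=\begin{pmatrix}\lambda_j&\delta\\ \delta&\lambda_j\end{pmatrix},\qquad\lambda_j=3-\frac jr.$$
Fix $\delta>0$ small in terms of $r$ and $\eta$. Then fix $\varepsilon$ with $6\varepsilon\|\tau\|^2<\delta$, and take $d$ large. Constants in $O(\cdot)$ depend only on $r$, while $\lesssim$ hides constants independent of $d$.

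Write the $j$-th diagonal $2\times2$ block of the factor as
$$D=\begin{pmatrix}a&b\\0&c\end{pmatrix}.$$
Call the block *bad* if $a+\mathrm{Re}\,b<0$ initially, and *good* otherwise. The $r$ blocks are bad independently, each with probability $1/4$.

After discarding an event of probability at most $\eta/2$, we may assume the following, with some $\kappa>0$ independent of $d$. Before normalization, $d/2\le\|t\|\le d$, and $a,c,|a+\mathrm{Re}\,b|\ge\kappa$ in each block. Also $\|\rho(0)\|\lesssim d^{-1/2}$, by Markov's inequality and $\mathbb E\|T^\dagger T\|^2=O(d^3)$. In particular, (10) gives $|\ell|\le\delta$.

**Step 1: bounds on the coupling between blocks.** Let $Y_j$ consist of columns $2j-1$ and $2j$ of $X$. Let $(A_j,Z_j)$ be the first $2j$ rows, with $A_j$ square, and set $Z_0=0$. Equation (9) gives $\frac{d}{ds}\|Y_j\|\le(\lambda_j+2\delta)\|Y_j\|$, and hence
$$\|Y_j\|\lesssim\min\{1,\ d^{-1}e^{(\lambda_j+2\delta)s}\}. \tag{11}$$
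It also gives
$$\dot Z_j=Z_j(\tau'+\ell I-P)-A_jA_j^\dagger Z_j. \tag{12}$$
Here $\tau'\preceq(\lambda_j-1/r+\delta)I$ and $P\succeq0$ are the trailing principal blocks of $\tau$ and $X^\dagger X$.

For $j=r$ we have $\tau'=0$, so $\|Z_r\|\lesssim d^{-1/2}e^{\delta s}$. Each $Z_j$ consists of parts of $Z_r$ and of the $Y_i$ with $i>j$. Therefore
$$\|Z_j\|\le d^{-\gamma}\quad\text{on }[0,s_j],\qquad\text{where }\ \gamma=\frac1{8r},\quad s_j=\frac{\log d}{\lambda_j-1/(2r)}. \tag{13}$$

Say that block $j$ *settles* if, for all $s\ge s_j$ and up to the signs of its rows,
$$D=\sqrt{\lambda_j}\,I+O(\delta),\qquad\|Z_j\|\le d^{-\gamma}e^{-(s-s_j)/(2r)}.$$
Assume that all blocks before $j$ settle, and partition
$$X=\begin{pmatrix}A_{j-1}&U&N\\0&D&R\\0&0&C\end{pmatrix}.$$
Then
$$\dot D=\Pi\big(D(\tau_j+\ell I-D^\dagger D)-E\big),\qquad E=DU^\dagger U+RN^\dagger U+RR^\dagger D. \tag{14}$$
As long as $\|Z_j\|\le d^{-\gamma}$, we have $\|E\|\le3d^{-2\gamma}\|Y_j\|$. Put $n=(a^2+|b|^2)^{1/2}$. We will work under the condition
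$$\|E\|\le d^{-\gamma}\min\{n,c\}. \tag{15}$$
By (11) and (13), it holds on $[0,s_j]$ as long as
$$\min\{n,c\}\ge d^{-\gamma/2}\min\{1,\ d^{-1}e^{\lambda_js}\}.$$
The growth estimates below give this lower bound with $d^{-O(\delta)}$ in place of $d^{-\gamma/2}$. By continuity, (15) therefore holds throughout $[0,s_j]$.

With $\vartheta=|b|^2/n^2$, equations (14) and (15) give
$$\frac{\dot n}{n}=\lambda_j-n^2-\vartheta c^2+O(\delta),\qquad \frac{\dot c}{c}=\lambda_j-\vartheta n^2-c^2+O(\delta). \tag{16}$$
Up to time $s_*=(1-3\delta)(\log d)/\lambda_j$, the quadratic terms here are $o(1)$ by (11). So $n$ and $c$ grow at rate $\lambda_j+O(\delta)$, and both are at least $d^{-O(\delta)}$ at time $s_*$. Note that $s_j-s_*\ge(\log d)/(18r)$.

On bounded time intervals, and until the constraint acts, the ratios $u=a/c$ and $v=b/c$ follow, up to $o(1)$, the linear system
$$\dot u=\delta\,\mathrm{Re}\,v,\qquad\dot v=\delta u. \tag{17}$$

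**Step 2: a good block settles.** By (17), $a$ stays positive, and $\zeta=b/a$ comes within $1/4$ of $1$ in bounded time. From (14),
$$\dot\zeta=-c^2\zeta+\delta(1-\zeta\,\mathrm{Re}\,\zeta)+O(d^{-\gamma}). \tag{18}$$
This keeps $0<\mathrm{Re}\,\zeta<3/2$ and $|\mathrm{Im}\,\zeta|<1$ up to time $s_j$. Thus $\vartheta\le4/5$.

By (16), we have $n^2,c^2\le\lambda_j+O(\delta)$. Each of $n$ and $c$ consequently grows at rate at least $1/5$ while its square is below $1/10$. Both squares are at least $1/10$ from a time $s_*+O(\delta)\log d$ onward, which is well before $s_j$.

After a further bounded time, (18) gives $\zeta=O(\delta)$, and then (16) gives $n^2,c^2=\lambda_j+O(\delta)$. These bounds persist while (15) holds. For $s\ge s_j$ they imply $A_jA_j^\dagger\succeq(\lambda_j-O(\delta))I$. By (12), $\|Z_j\|$ then decays at rate at least $1/(2r)$, which in turn preserves (15). The block settles.

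For the unconstrained flow, a bad block also settles. Indeed, changing the sign of row $2j-1$ makes $u+\mathrm{Re}\,v$ positive, and (17) again drives $\zeta$ to $1$.

Suppose that all blocks settle, and let $C$ be the remaining diagonal block, of order $d-2r$. Then $\dot C=\ell C+W$, where $W=\Pi(-CC^\dagger C-CZ_r^\dagger Z_r)$. Since $\Pi$ is a projection onto a convex cone,
$$\tfrac14\tfrac{d}{ds}\|C^\dagger C\|^2=\ell\|C^\dagger C\|^2-\|W\|^2-\langle CZ_r^\dagger Z_r,W\rangle\le\delta\|C^\dagger C\|^2+\tfrac14\|CZ_r^\dagger Z_r\|^2.$$
With (13) and the initial bound on $\|\rho\|$, this gives $\|C^\dagger C\|=o(1)$ at time $s_r$. At that time $\|\rho-\sigma\|=O(\delta)\varepsilon+o(1)<\eta\varepsilon$, and this distance never increases. By continuous dependence, the same holds for nearby targets.

**Step 3: the first bad block stays on a wall.** Return to the constrained flow, and let $j$ be the first bad block. System (17) conserves $(\mathrm{Re}\,v)^2-u^2$ and $\mathrm{Im}\,v$. Thus $a$ reaches zero in bounded time, with $\mathrm{Re}\,v\le-\kappa+o(1)$ and $|v|\le2/\kappa$.

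On the wall, the unprojected velocity of $a$ is $\delta c\,\mathrm{Re}\,v-\mathrm{Re}\,E_{11}$. Under (15), it is negative while $\mathrm{Re}\,v\le-\kappa/4$. The column $q=(b,c)^T$ satisfies
$$\dot q=(\lambda_j+\ell-\|q\|^2)q-\pi(Ee_2), \tag{19}$$
where $\pi$ is the real orthogonal projection onto $\mathbb C\oplus\mathbb R$. Up to time $s_j$ we therefore have $a=0$ and $|\dot v|\lesssim d^{-\gamma}$. The norm $\|q\|$ grows logistically, and $\|q\|^2=\lambda_j+O(\delta)$ by time $s_j$.

Later the block $R$ need not remain small, so we follow $z=q^\dagger R$ instead. Since $D=(0,q)$,
$$\|E-Rz^\dagger e_2^T\|\lesssim\|Z_{j-1}\|^2,\qquad \dot R=R(\tau'+\ell I-P)-qz-DU^\dagger N.$$
Combining these with (19) and $P\succeq0$, we obtain, for a constant $K$ independent of $d$,
$$\tfrac12\tfrac{d}{ds}\|z\|^2\le\big(2\lambda_j-\tfrac1r-2\|q\|^2+O(\delta)\big)\|z\|^2-\|\pi(Rz^\dagger)\|^2+K\|Z_{j-1}\|^2\|z\|.$$
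While $a=0$ and $\|q\|^2=\lambda_j+O(\delta)$, it follows that
$$\tfrac{d}{ds}\|z\|\le-\tfrac1{2r}\|z\|+K\|Z_{j-1}\|^2. \tag{20}$$

Now $\|z(s_j)\|\lesssim d^{-\gamma}$, and $Z_{j-1}$ decays exponentially. Both the supremum and the integral of $\|E\|$ after time $s_j$ are therefore $\lesssim d^{-\gamma}$. By (19), $v$ changes by $o(1)$, and the conditions used for (20) never fail. So $a$ stays zero, $z$ and $Z_{j-1}$ tend to zero, and $v\to v_\infty$ with $\mathrm{Re}\,v_\infty\le-\kappa/2$.

**Step 4: the failure persists for nearby targets.** Fix $d$ and an initial point as in Step 3. Suppose that there are targets $\sigma_m\to\sigma$ whose trajectories do not eventually remain on wall $2j-1$. Choose times tending to infinity so slowly that, up to these times, the perturbed trajectories approach the original one uniformly.

The perturbation adds terms tending to zero to all the equations above. After the chosen times, (12), (16) and (18) thus keep the earlier blocks near their settled values and make $Z_{j-1}$ tend to zero uniformly as $m\to\infty$. As long as $|v-v_\infty|\le\kappa/4$, the trajectory stays on the wall, and (19) and (20) make $z$ tend to zero uniformly as well.

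For large $m$, each perturbed trajectory must therefore contain an arc on the wall along which $|v-v_\infty|$ goes from $o(1)$ to $\kappa/4$. By Proposition IV.6, these arcs have bounded length. Parameterized at constant speed on $[0,1]$, a subsequence converges uniformly to a Lipschitz arc, and the derivatives converge weakly. On the limit arc $R^\dagger q=0$, and $v$ is not constant.

Let $B=(q,R)$. For any target, the flow on the wall has the form $\dot B=-BH+i\nu e_2e_1^T$, with $H$ Hermitian and $\nu$ real. The last term keeps $c$ real. Hence
$$\dot BB^\dagger-B\dot B^\dagger\in i\mathbb R\,(e_2q^\dagger+qe_2^\dagger). \tag{21}$$
This is a linear condition on $\dot B$ with coefficients continuous in $B$. It therefore holds almost everywhere on the limit arc.

On that arc, write $\dot q=\alpha q+w$ with $\alpha$ real and $\mathrm{Re}\,q^\dagger w=0$. Apply (21) to $q$ and use $R^\dagger q=0$ and $\dot R^\dagger q=-R^\dagger\dot q$. For some real $\nu$,
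$$(\|q\|^2I+RR^\dagger)w+(q^\dagger w)q=i\nu(\|q\|^2e_2+cq).$$
Multiplication by $q^\dagger$ gives $q^\dagger w=i\nu c$, and hence
$$(\|q\|^2I+RR^\dagger)w=i\nu\|q\|^2e_2.$$
The entry $w_2$ is real. Multiplying by $w^\dagger$ and taking real parts gives $w=0$. Thus $v$ is constant on the limit arc, a contradiction.

For every target $\sigma'$ close enough to $\sigma$, the trajectory consequently ends with $\rho_{[2r]}$ singular. Since $\sigma'_{[2r]}\succeq\varepsilon I$, its limiting error is at least $\varepsilon$. By monotonicity, so is its error at every time.

We have shown that, for each retained initial point, the relevant conclusion holds for all targets near $\sigma$. Fatou's lemma now gives a single neighborhood of $\sigma$ on which the three probabilities lose at most a further $\eta/2$. ∎

In particular, for these targets the best of $m$ independent constrained runs has error below $\varepsilon$ with probability at most $m\big((3/4)^r+\eta\big)$.

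## VI. Examples

The following small cases can be checked by hand.

**Example 1.** Take the circular polarization state $\sigma=|R\rangle\langle R|$ of [3, Example 3], with the objective (3). Here $T_{12}=t_3+it_4$ and $\sigma_{12}=-i/2$. Off the wall, the ratio $u=t_1/t_4\ge0$ satisfies
$$\dot u=ut_2^2+\tfrac12(u^2-1)\le\tfrac12(u^2+2u-1).$$
Every initial point with $t_1<(\sqrt2-1)t_4$ therefore reaches the first wall with $t_4>0$ and stays there. The output is $|V\rangle\langle V|$. This initial event has probability $(\sqrt2-1)/4$, which exceeds $10\%$. The experiment in [3] used the Gaussian objective with $|H\rangle\langle H|$ among the operators. There $V_1=\infty$, so this trap could not appear.

**Example 2.** Let $\sigma$ be the Bell state $(|HH\rangle+|VV\rangle)/\sqrt2$, with the objective (3). By (7), the minimizer on $\Sigma_1$ is
$$\rho=\mathrm{diag}\big(0,\tfrac16,\tfrac16,\tfrac23\big).$$
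This state is separable and has fidelity $1/3$ with $\sigma$. The factor whose only nonzero entries are $T_{14}=-\sqrt{2/3}$ and $t_2=t_3=1/\sqrt6$ has $\partial_1\phi=1/\sqrt6$, so it is a trap. The condition $u\ne0$ in Proposition IV.4 is open, so every nearby target has a trap with nearly the same state.

**Example 3.** Measure two qubits in the nine Pauli product bases, and use the Gaussian or the multinomial objective. Now $V_1=\infty$, but the third wall is accessible.

Suppose first that all $36$ frequencies equal $1/4$. In each basis, the Cauchy–Schwarz inequality or Pinsker's inequality bounds the excess objective below by $\frac12\|p-f\|_1^2\ge\|p-f\|_2^2$. Summing over the bases gives $F(\rho)-\min F\ge\|\rho-I/4\|^2$, so
$$L_3-\min F\ge\tfrac14.$$
The normalized projector onto the triplet space belongs to $\Sigma_3$. Its probabilities are $(\frac13,\frac16,\frac16,\frac13)$ in three bases and uniform in the others. Its excess objective is $3/16$ in the Gaussian case and $\frac32\log\frac98$ in the multinomial case. Both are below $1/4$. Hence $V_3<L_3$ for these and all nearby frequencies, and Theorem V.1 gives a trap for generic nearby data.

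## VII. Conclusion

The $2^d$ equivalent copies of the solution described in [3] are useful for optimization. Keeping only one closed chamber turns barriers between them into spurious local minima. For generic data, this occurs on every wall with $V_k<L_k$. For the Hilbert–Schmidt objective in large dimension, there are open sets of targets on which the projected gradient flow fails from the maximally mixed state, and others on which it fails from most random points.

We have not classified all local minimizers, and Theorems V.3 and V.4 concern the continuous flow and particular families of targets. The substitutions $t_k=x_k^2$ and $t_k=|x_k|$ inherit our spurious minimizers. Our results do not cover barrier methods or the substitution $t_k=e^{x_k}$, which never reach a wall.

The traps found here are easy to avoid. None of them is stationary for the unconstrained problem, so one can leave the signs free and normalize them at the end. If bounds must be kept, changing the sign of row $k$ at a trap preserves the state and reverses $\partial_k\phi$, after which the descent can continue.
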